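# Every estimator of trend correlation is matched by a fixed bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the data tell us where the trend ends and the noise begins? The trend correlation estimator of To and Chan (2026) draws this line with a bandwidth. We show that, at any given accuracy, learning the line from the data gains at most a constant factor. For every estimator and every $\epsilon$, there is one non-random bandwidth at which their estimator has risk at most $C\epsilon$ on every model where the given estimator has risk at most $\epsilon$. This holds in finite samples, simultaneously over Hölder classes, numbers of jumps, and decay rates of the autocovariance. It yields the minimax rate, and shows that two models can each admit root-$n$ estimation although no estimator is root-$n$ consistent on both. A version holds under fixed Gaussian noise. For trends with many jumps, we also find the exact asymptotic minimax risk for the trend covariance, and the exact smallest total risk on two models. Non-random lag weights attain both, and the minimax weights increase with the lag.

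*Keywords:* Adaptation; change point; complete class; lag-product; minimax constant.

## 1 Introduction

### 1.1 Background, motivation, and goals

When is a slow movement a trend? Suppose that two series rise and fall together for a few weeks. One analyst sees a common movement of the means, and another sees serially dependent noise. If the goal is to measure how the trends co-move, the episode counts for the first analyst but not for the second.

Consider $X_i=\mu_i+Z_i\in\mathbb R^2$, $i=1,\ldots,n$, with deterministic means $\mu_i$ and stationary noise $Z_i$. To and Chan (2026) introduced the trend correlation $\rho$ and estimated it by differencing. In effect, their estimator averages the sample autocovariances at lags between $\ell$ and $3\ell$. Movements lasting much longer than the bandwidth $\ell$ are counted as trend, and much shorter ones as noise. They proved asymptotic normality for a range of non-random bandwidths.

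That range depends on two unknowns, the roughness of the trend and the memory of the noise. It is therefore natural to ask whether a data-driven bandwidth, or some different method, can find the right line between them. We give three answers.

(a) At each accuracy, every estimator is matched by one non-random bandwidth on all models at once (Theorem 1). The minimax rate follows.

(b) For the trend covariance under many jumps, non-random lag weights minimize the total risk on two models, including the leading constant (Theorem 2).

(c) At the root-$n$ rate, the conclusion of (a) persists for continuous trends when the noise is Gaussian and does not change with $n$ (Theorem 3).

### 1.2 Notation

For a vector or matrix $A$, let $|A|_\infty$ be its largest absolute entry. If $A$ is random, let $\|A\|=\{E(|A|_\infty^2)\}^{1/2}$. Write $x^{\otimes2}=xx^{\mathsf T}$ and $x_+=\max(x,0)$. For positive sequences, $x_n\ll y_n$, $x_n\lesssim y_n$ and $x_n\sim y_n$ mean that $x_n/y_n$ tends to zero, is bounded, and tends to one, respectively. The symbol $\asymp$ means $\lesssim$ in both directions.

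Throughout, $n\ge16$ and $\Lambda\ge100$ is fixed. The positive constants $c,C,c_0,C_1$ depend only on $\Lambda$, and the first two may change from line to line.

### 1.3 Trend structure

Let $\mu_i^\circ=\mu_i-\bar\mu_n$. The trend covariance matrix and the trend correlation are
$$
\theta=\theta(\mu)=\frac1n\sum_{i=1}^n(\mu_i^\circ)^{\otimes2},\qquad \rho=\rho(\mu)=\frac{\theta_{12}}{(\theta_{11}\theta_{22})^{1/2}}.
$$
To and Chan use an integral in place of the sum. Under their conditions, the two versions differ by $o(n^{-1/2})$.

**Assumption 1.** We have $|\mu_i^\circ|_\infty\le\Lambda$ and $\theta_{11},\theta_{22}\ge1/\Lambda$. Moreover, $\mu_i=\mathfrak c_i+\mathfrak s_i$, where $\mathfrak s$ changes value at most $\mathcal J$ times and, for all $i,j$,
$$
|\mathfrak c_i-\mathfrak c_j|_\infty\le\mathcal C(|i-j|/n)^\alpha,\qquad |\mathfrak s_i-\mathfrak s_j|_\infty\le\mathcal S.
$$

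Denote this class by $\mathcal T=\mathcal T(\alpha,\mathcal C,\mathcal S,\mathcal J)$. The parameters $\alpha\in(0,1]$, $\mathcal C\ge30$, $\mathcal S\in(0,1]$ and $\mathcal J\ge0$ may depend on $n$. We impose no minimum spacing between jumps. The roughness of the class at lag $\ell$ is
$$
a(\ell)=\mathcal C^2(\ell/n)^{2\alpha}+\mathcal S^2\min(1,\mathcal J\ell/n).
$$

### 1.4 Noise structure

Let $\gamma_k=E(Z_iZ_{i-k}^{\mathsf T})$. Let $\psi:\mathbb N\to(0,\infty]$ be non-decreasing, with the convention $0\cdot\infty=0$.

**Assumption 2.** The noise is strictly stationary with mean zero, and for $r,s\in\{1,2\}$:

(i) $\sum_{k\in\mathbb Z}|(\gamma_k)_{rs}|\le\Lambda$;

(ii) $\operatorname{Var}(\sum_{i=1}^NZ_{i,r}Z_{i+k,s})\le\Lambda N$ for all $N\in\mathbb N$ and $k\in\mathbb Z$;

(iii) $\sum_{k\ne0}\psi(|k|)\,|(\gamma_k)_{rs}|\le1$.

Denote this class by $\mathcal N=\mathcal N(\psi)$. Parts (i) and (ii) hold for large $\Lambda$ if the fourth-order physical dependence measures of Wu (2005) are summable. For $q,U>0$, we write $\mathcal N(q,U)$ when $\psi(k)=k^q/U$. Part (iii) then reads
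$$
u_q:=\max_{r,s}\sum_k|k|^q|(\gamma_k)_{rs}|\le U.
$$
Other choices of $\psi$ give geometric decay or finite range. The memory of the class is
$$
b(\ell)=\frac1{\ell\max\{1,\psi(\ell)\}}\quad(\ell\ge1),\qquad b(0)=1.
$$

## 2 Bandwidth and risk

### 2.1 Definitions

A *model* is a pair $\mathcal M=(\mathcal T,\mathcal N)$. An *estimator* $T$ is any measurable function of the data, and its risk is
$$
R(T;\mathcal M)=\sup_{\mu\in\mathcal T,\,Z\in\mathcal N}E|T-\rho(\mu)|.
$$

Let $Y_i=X_i-\bar X_n$ and $D_i=(X_i-X_{i-2\ell})/\sqrt2$. For $k\ge0$, put
$$
\hat\gamma_k=\frac1n\sum_{i=k+1}^nY_iY_{i-k}^{\mathsf T},\qquad
\hat\gamma_k^{(1)}=\frac1n\sum_{i=2\ell+k+1}^nD_iD_{i-k}^{\mathsf T},
$$
and define negative lags by transposition. With $K(t)=(1-t^2)_+$, the default estimators of To and Chan are
$$
\hat\theta_\ell=\frac{\sum_{|k|\le\ell}K(k/\ell)(\hat\gamma_k-\hat\gamma_k^{(1)})}{\sum_{|k|\le\ell}K(k/\ell)},\qquad \hat\rho_\ell=\varrho(\hat\theta_\ell).
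$$
Here we take $\varrho(\vartheta)$ to be $\vartheta_{12}/(\vartheta_{11}\vartheta_{22})^{1/2}$ truncated to $[-1,1]$, or zero if a diagonal entry is not positive. We only need bandwidths in $\mathbb L=\{1,\ldots,\lceil n^{1/2}\rceil\}$.

For a probability vector $w=(w_1,\ldots,w_{n-1})$, define also the lag-product estimator
$$
\tilde\theta_w=\sum_kw_k(\hat\gamma_k+\hat\gamma_{-k})/2.
$$

### 2.2 Paradox and commonly used approaches

**Example 1 (Bandwidth paradox).** Let $\alpha=\mathcal S=U=1$ and $\mathcal C=30$. Model A has $\mathcal J=n^{2/5}$ and $q=4$. Model B has $\mathcal J=n^{1/4}$ and $q=1$.

By Proposition 1 below, the risk of $\hat\rho_\ell$ is $O(n^{-1/2})$ on A if $\ell\asymp n^{1/10}$, and on B if $\ell\asymp n^{1/4}$. It seems that the data need only choose between two bandwidths. However, Proposition 2 with $L=\lceil n^{1/5}\rceil$ shows that every estimator has risk at least $cn^{-2/5}$ on one of the two models.

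**Example 2 (Bias–variance balancing).** In classical smoothing problems the variance is a known function of the bandwidth. A target accuracy therefore determines a bandwidth, and the method of Lepski (1990) selects the accuracy from the data. Here the variance is $O(1/n)$ at every bandwidth, and the trade-off is between two unknown biases. A target accuracy no longer determines a bandwidth.

**Example 3 (Selectors for correlated errors).** It is well known that correlated errors can imitate a trend and mislead bandwidth selectors; see Hart (1991) and Opsomer, Wang and Yang (2001). Krivobokova et al. (2022) give an automatic method for a smooth mean and a smooth spectral density. Chan (2022) optimizes difference-based estimators of the long-run variance. These works study particular procedures. To our knowledge, the limits on all procedures have not been determined for $\rho$.

**Example 4 (Variance estimation under a rough mean).** For independent errors, Wang et al. (2008) obtain lower bounds by hiding a random mean in the noise. We use the same idea with a serially dependent random mean. For step signals with separated jumps, Hao, Niu and Xiao (2021) bound the minimax risk within a class of quadratic estimators under independence. Tecuapetla-Gómez and Munk (2017) treat $m$-dependent errors. In our setting the range of dependence is unbounded and its decay is unknown.

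**Example 5 (General adaptation theory).** For linear functionals in Gaussian white noise, Cai and Low (2005) measure the cost of adaptation by a between-class modulus. They show that it can be a power of $n$ for non-nested classes. Proposition 2 is a between-class bound in their spirit. Our exact constants use convex duality, as in Donoho (1994). Those theories do not apply directly, since $\theta$ is quadratic in $\mu$, the step classes are not convex, and the noise law is unknown.

## 3 Method and Theory

### 3.1 The two biases

For a model $\mathcal M$, let $r(\ell;\mathcal M)=\min\{1,\,n^{-1/2}+a(\ell)+b(\ell)\}$.

**Proposition 1 (Upper bound).** There is $C_1\ge1$ such that, under Assumptions 1 and 2 and for $\ell\in\mathbb L$,
$$
|\hat\theta_\ell-\theta|_\infty+|\hat\rho_\ell-\rho|\le C_1\{a(\ell)+b(\ell)\}+\zeta_\ell,
$$
where $\zeta_\ell\ge0$ and $\|\zeta_\ell\|\le C_1n^{-1/2}$. In particular, $R(\hat\rho_\ell;\mathcal M)\le Cr(\ell;\mathcal M)$.

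**Proposition 2 (Crossed lower bound).** There is $c_0>0$ with the following property. Let $\mathcal M$ have roughness $a$, and let $\mathcal M'$ have memory $b'$. For every estimator $T$ and every $L\in\mathbb N$,
$$
R(T;\mathcal M)+R(T;\mathcal M')\ge c_0\big[n^{-1/2}+\min\{a(L),b'(L-1)\}\big].
$$

The lower bound involves only the trend class of one model and the noise class of the other. Its proof constructs a process that is an admissible trend in $\mathcal M$ and an admissible part of the noise in $\mathcal M'$.

### 3.2 Theory of fixed bandwidths

**Theorem 1 (Every estimator has a bandwidth).** For every estimator $T$ and every $\epsilon>0$, there is a non-random $\ell\in\mathbb L$ such that, for all models $\mathcal M$,
$$
R(T;\mathcal M)\le\epsilon\quad\Longrightarrow\quad r(\ell;\mathcal M)\le C\epsilon\ \text{ and }\ R(\hat\rho_\ell;\mathcal M)\le C\epsilon.
$$

Three comments are in order. First, $\ell$ depends on $T$, $\epsilon$, $n$ and $\Lambda$, but not on the model. The estimator $T$ may use cross-validation, segmentation, or any other device.

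Second, applying the theorem to a single model gives
$$
\inf_TR(T;\mathcal M)\asymp\min_{\ell\in\mathbb L}r(\ell;\mathcal M).\tag{1}
$$
Thus differencing is minimax rate optimal on every model.

Third, the bandwidth may depend on $\epsilon$. This leaves one task for the data, namely to find the attainable accuracy. A variant of Lepski's method performs it. Let $[x]_t$ denote $x$ truncated to $[-t,t]$, and let $j_n=\lfloor\log_2n^{1/2}\rfloor$.

**Corollary 1 (All accuracies at once).** For every estimator $T$, there are non-random $\ell_1,\ldots,\ell_{j_n}\in\mathbb L$ such that
$$
\hat\rho^\dagger=\sum_{j=1}^{j_n}\big[\hat\rho_{\ell_j}-\hat\rho_{\ell_{j-1}}\big]_{7C_12^{-j}},\qquad \hat\rho_{\ell_0}:=0,
$$
satisfies $R(\hat\rho^\dagger;\mathcal M)\le CR(T;\mathcal M)$ for every model $\mathcal M$.

### 3.3 Theory of exact constants

We now estimate the trend covariance $\theta_{12}$. For $j=1,2$, let $\mathcal M_j$ consist of $\mathcal T(1,\mathcal C_j,\mathcal S_j,\mathcal J_j)$ and $\mathcal N(q_j,U_j)$. Assume that $1\ll\mathcal J_j\ll n$ and that the other parameters are fixed. Let $R_j(T)$ be the supremum of $E|T-\theta_{12}|$ over $\mathcal M_j$, and define
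$$
\kappa_j=\frac{\mathcal S_j^2\mathcal J_j}{2n},\qquad
Q_j(w)=\kappa_j\sum_kkw_k+\frac{U_j}2\max_k\frac{w_k}{k^{q_j}},\qquad
d=\min_w\{Q_1(w)+Q_2(w)\}.
$$

**Theorem 2 (Exact risks).** The following hold as $n\to\infty$.

(i) Uniformly in $w$, $R_j\{(\tilde\theta_w)_{12}\}\le\{1+o(1)\}Q_j(w)+Cn^{-1/2}$.

(ii) If $d\gg n^{-1/2}$, then $\inf_T\{R_1(T)+R_2(T)\}\sim d$. This is attained by $(\tilde\theta_w)_{12}$ with a non-random $w$.

(iii) For a single such model with $\mathcal J\gg n^{q/(2q+2)}$, the minimax risk is asymptotic to
$$
\kappa L_*,\qquad\text{where}\quad L_*=\left\{\frac{(q+1)(q+2)U}{2\kappa}\right\}^{1/(q+2)}.
$$
It is attained by the weights $w_k\propto k^q\,\mathbb 1(k\le L_*)$.

First, the infima run over all estimators. Part (ii) says that no method has a smaller leading constant for the total risk than the best fixed weights.

Second, the minimax kernel is $t^q$ on $(0,1]$, which is one minus the familiar polynomial kernel $1-t^q$. It increases because the constraint $u_q\le U$ allows the noise to hide more covariance at short lags.

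Third, the lower bounds for step trends, here and in Proposition 2, use non-Gaussian noise with finite range of dependence and finite moments of all orders. We make no optimality claim for step trends when the noise is known to be Gaussian, or when a minimum spacing is known.

### 3.4 Theory under fixed Gaussian noise

In the asymptotics of To and Chan, the trend may change with $n$ but the noise does not. One might hope that a fixed noise can eventually be learned well enough to choose $\ell$. The next theorem rules this out.

Let $\alpha\in(0,1]$, $\nu\ge0$ and $q>0$. Call a sequence of estimators $T_n$ *root-$n$ consistent at $(\alpha,\nu,q)$* if
$$
T_n-\rho(\mu^{(n)})=O_p(n^{-1/2})
$$
for every sequence $\mu^{(n)}\in\mathcal T(\alpha,30n^\nu,1,0)$ and every fixed mean-zero stationary Gaussian noise with $u_q<\infty$. No uniformity in the noise is required.

**Theorem 3 (Fixed noise).** For every sequence $T_n$, there is $\beta\in(0,1/2]$ such that $\hat\rho_{\lceil n^\beta\rceil}$ is root-$n$ consistent at every triple at which $T_n$ is.

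Some uniformity in the trend is essential. If the trend is also fixed, the enumeration argument of Cover (1973) and Dembo and Peres (1994) gives pointwise adaptation.

**Proposition 3 (Pointwise adaptation).** There is a data-driven bandwidth $\hat\ell$ with the following property. Suppose $\mu_i=\mu(i/n)$ for a fixed $\alpha$-Hölder function with non-constant components, and the noise is fixed and Gaussian with $u_q<\infty$. If $1/(2+2q)<1-1/(4\alpha)$, then $\hat\rho_{\hat\ell}-\rho=O_p(n^{-1/2})$.

## 4 Applications

In this section, $\alpha=\mathcal S=1$ and the noise class is $\mathcal N(q,U)$ with $q$ and $U$ fixed.

**Example 6 (The root-$n$ boundary).** For $\mathcal C,\mathcal J\le n$, formula (1) gives the minimax rate
$$
n^{-1/2}+(\mathcal C/n)^{2(q+1)/(q+3)}+(\mathcal J/n)^{(q+1)/(q+2)}.
$$
Hence root-$n$ estimation is possible if and only if
$$
\mathcal C\lesssim n^{(3q+1)/(4q+4)}\quad\text{and}\quad\mathcal J\lesssim n^{q/(2q+2)}.
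$$
For $q=2$, the limits are $n^{7/12}$ and $n^{1/3}$.

**Example 7 (The default bandwidth).** Let $0<\beta<1/2$. The bandwidth $\ell\asymp n^\beta$ gives risk $O(n^{-1/2})$ whenever
$$
q\ge1/(2\beta)-1,\qquad\mathcal C\lesssim n^{3/4-\beta},\qquad\mathcal J\lesssim n^{1/2-\beta}.\tag{2}
$$
No estimator has this rate on a strictly larger collection of these models. Indeed, suppose that $T$ has it on the model with $q=1/(2\beta)-1$ and $\mathcal J=n^{1/2-\beta}$, and on a second model. The first model forces the bandwidth in Theorem 1 to have order $n^\beta$. The second must then satisfy (2).

The default $\beta=1/5$ of To and Chan therefore has the maximal domain $q\ge3/2$, $\mathcal C\lesssim n^{11/20}$, $\mathcal J\lesssim n^{3/10}$. At this bandwidth their theorem, which also gives normality, assumes $\mathcal C+\mathcal J=o(n^{3/20})$.

**Example 8 (One-pair test).** Return to Example 1 with $n$ large. Any test of $\rho=0$ with size at most $5\%$ on model B has power at most $10\%$ at some point of model A with $\rho\ge cn^{-2/5}$. This follows from Step 4 of §A.2. There, one null distribution in B is a mixture that gives weight at least $1/2$ to such points.

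## Appendix A Proofs of Main Results

We use the vectors $v_1=(1,1)^{\mathsf T}$ and $v_2=(1,-1)^{\mathsf T}$, and the base trend
$$
m_i=2\{\cos(2\pi i/n),\sin(2\pi i/n)\}^{\mathsf T}.
$$
It has mean zero, $\theta(m)=2I_2$, and $|m_i-m_j|_\infty\le(\mathcal C/2)(|i-j|/n)^\alpha$. So it belongs to every trend class.

### A.1 Proof of Proposition 1

**Step 1: Reduction to lag-products.** Let $0\le k\le\ell$. Expanding $D_iD_{i-k}^{\mathsf T}$ writes $2n\hat\gamma_k^{(1)}$ as four sums. Apart from at most $2\ell$ missing terms in each, these are $n\hat\gamma_k$, $n\hat\gamma_k$, $-n\hat\gamma_{k+2\ell}$ and $-n\hat\gamma_{k-2\ell}$.

Assumption 2 bounds the fourth moments of $Z_i$, so each missing term has norm at most $C$. Negative $k$ follow by transposition. Since $\sum_{|k|\le\ell}K(k/\ell)=(4\ell^2-1)/(3\ell)$,
$$
\|\hat\theta_\ell-\tilde\theta_w\|\le C\ell/n,\qquad\text{where}\quad w_k=\frac{3\ell}{4\ell^2-1}K(k/\ell-2).
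$$
These weights are supported on $\ell<k<3\ell$ and are at most $1/\ell$.

**Step 2: Bounding the biases.** Apply Lemma B.1. The trend term is at most $a(3\ell)\le9a(\ell)$. Each entry of the noise term is at most
$$
\frac1{2\ell}\sum_{|k|>\ell}|(\gamma_k)_{rs}|\le\frac{\min\{\Lambda,1/\psi(\ell)\}}{2\ell}\le\Lambda b(\ell).
$$
All other terms have norm at most $C(n^{-1/2}+\ell/n)\le Cn^{-1/2}$. Lemma B.2 transfers the bound to $\hat\rho_\ell$. Finally, $|\hat\rho_\ell-\rho|\le2$. ∎

### A.2 Proof of Proposition 2

Let $V_i$ be independent $N(0,I_2)$ vectors. This noise belongs to every noise class.

**Step 1: The parametric term.** Shift the phase of the second component of $m$ by $t=n^{-1/2}$. The new trend belongs to every class and has correlation $\sin t$. Its squared Euclidean distance from $m$ is $4n(1-\cos t)\le2$. Under the noise $V$, the two laws are therefore at total variation distance less than $0.6$. Le Cam's two-point bound gives $R(T;\mathcal M)\ge cn^{-1/2}$.

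Put $x=\min\{a(L),b'(L-1)\}\le1$. By Step 1, we may assume that $x\ge Cn^{-1/2}$ for a large $C$.

**Step 2: An ambiguous process.** At least one of the two terms of $a(L)$ is at least $x/2$. Using the block process of Lemma B.3, independent of $V$, we define $W$ in each case.

*Case 1: $\mathcal S^2\min(1,\mathcal JL/n)\ge x/2$.* Take block length $L$ and $p=x/(16L\mathcal S^2)$, and put $W_i=\mathcal S(B_i-EB_i)$. Then $pL\le1/8$ and $2np\le\mathcal J/4$. Hence $e:=E(W_i^2)\in[x/64,x/16]$. By Markov's inequality, $W$ has at most $\mathcal J$ jumps with probability at least $3/4$.

*Case 2: $\mathcal C^2(L/n)^{2\alpha}\ge x/2$.* Take block length $M=\lceil L/2\rceil$ and $p=1/(2M)$. With $h^2=x/32$, put
$$
W_i=\frac hM\sum_{j=0}^{M-1}(B_{i-j}-EB_{i-j}).
$$
Every path satisfies
$$
|W_i-W_j|\le h\min(1,|i-j|/M)\le2h(|i-j|/L)^\alpha\le(\mathcal C/2)(|i-j|/n)^\alpha.
$$
Its variance $e$ satisfies
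$$
\frac{h^2}4\ge e\ge\frac{h^2p}{4M^2}\sum_{|k|<M}(M-|k|)^2\ge\frac{h^2}{12}.
$$

In both cases, $W_i$ depends on at most $L$ consecutive innovations, $|W_i|\le1$, and $x/384\le e\le x/16$. Also $eL\le1$, since $Lb'(L-1)\le2$. Thus Lemma B.4 applies. Generate the data as
$$
X_i=m_i+W_iv_1+V_i.
$$

**Step 3: Reading $W$ as noise.** The process $V+Wv_1$ satisfies Assumption 2(i)–(ii) by Lemma B.4. For $\mathcal M'$, the sum in (iii) is zero if $L=1$. Otherwise it is at most
$$
2(L-1)\psi'(L-1)e\le2e/b'(L-1)\le1.
$$
Since $\rho(m)=0$, we obtain $E|T|\le R(T;\mathcal M')$.

**Step 4: Reading $W$ as trend.** Let $\mu=m+Wv_1$. By Lemma B.4, Chebyshev's inequality and $x\ge Cn^{-1/2}$,
$$
|\theta(\mu)-2I_2-ev_1^{\otimes2}|_\infty\le e/24
$$
with probability at least $3/4$. On this event, $\theta_{11},\theta_{22}\ge2$, and Lemma B.2 gives $\rho(\mu)\ge e/(2+e)-e/12\ge e/4$.

Together with Step 2, this shows that $F=\{\mu\in\mathcal T,\ \rho(\mu)\ge e/4\}$ has probability at least $1/2$. The event $F$ is determined by $W$. Conditioning on $W$ gives $E\{\mathbb 1_F|T-\rho(\mu)|\}\le R(T;\mathcal M)$. Adding Step 3,
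$$
R(T;\mathcal M)+R(T;\mathcal M')\ge E\{\mathbb 1_F\,\rho(\mu)\}\ge e/8\ge x/3072.\qquad∎
$$

### A.3 Proof of Theorem 1

Call a model *good* if $R(T;\mathcal M)\le\epsilon$. We may assume that a good model exists. Put $x=2\epsilon/c_0$, so that $x\ge n^{-1/2}$ by Proposition 2. If $x\ge1$, any bandwidth works.

Otherwise, let $\ell$ be the least non-negative integer such that $b(\ell)\le x$ for all good models. Since $b(0)=1$ and $b(k)\le1/k$, we have $1\le\ell\le\lceil1/x\rceil$. Hence $\ell\in\mathbb L$.

By minimality, some good model $\mathcal M'$ has $b'(\ell-1)>x$. For any good $\mathcal M$, Proposition 2 gives $\min\{a(\ell),b'(\ell-1)\}\le x$, so $a(\ell)\le x$. Therefore
$$
\max\{n^{-1/2},a(\ell),b(\ell)\}\le x\quad\text{for every good model.}\tag{A.1}
$$
Proposition 1 completes the proof. ∎

### A.4 Proof of Corollary 1

Let $\ell_j$ be the bandwidth in (A.1) for $x=2^{-j}$, or $\ell_j=1$ if no model is good at that level. Fix $\mathcal M$ and put $x_0=2R(T;\mathcal M)/c_0\ge n^{-1/2}$. Let $j_*$ be the largest $j\in\{0,\ldots,j_n\}$ with $2^{-j}\ge x_0$, or zero if there is none. Then $2^{-j_*}\le2x_0$.

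For $0\le j\le j_*$, Proposition 1 and (A.1) give
$$
|\hat\rho_{\ell_j}-\rho|\le2C_12^{-j}+\zeta_{\ell_j},\qquad\zeta_{\ell_0}:=0.
$$
For $1\le j\le j_*$, truncation therefore changes the $j$th summand by at most $(\zeta_{\ell_j}+\zeta_{\ell_{j-1}}-C_12^{-j})_+$. Since $(y-t)_+\le y^2/(4t)$, this has expectation at most $C_12^j/n$. These bounds sum to at most $2C_1n^{-1/2}$.

Without truncation, the first $j_*$ summands add up to $\hat\rho_{\ell_{j_*}}$. The remaining truncated summands total at most $7C_12^{-j_*}$ in absolute value. Hence
$$
R(\hat\rho^\dagger;\mathcal M)\le9C_12^{-j_*}+3C_1n^{-1/2}\le21C_1x_0.\qquad∎
$$

### A.5 Proof of Theorem 2

**Step 1: The upper bound.** Under $\mathcal M_j$, Lemma B.1 gives, uniformly in $1\le k<n$,
$$
|G_k|_\infty+\frac{\Lambda^2k}n\le\kappa_jk\left\{\Big(1+\frac{\mathcal C_j}{\mathcal S_j\mathcal J_j^{1/2}}\Big)^2+\frac{2\Lambda^2}{\mathcal S_j^2\mathcal J_j}\right\}=\{1+o(1)\}\kappa_jk.
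$$
The noise term is at most
$$
\frac12\sum_{0<|k|<n}w_{|k|}|(\gamma_k)_{12}|\le\frac{U_j}2\max_k\frac{w_k}{k^{q_j}}.
$$
This proves (i) and the upper bound in (ii).

**Step 2: Duality.** Let $\bar\kappa=\kappa_1+\kappa_2$ and
$$
\mathcal G_j=\Big\{g\in[0,\infty)^{n-1}:2\sum_kk^{q_j}g(k)\le U_j\Big\}.
$$
The second term of $Q_j(w)$ equals $\max_{g\in\mathcal G_j}\sum_kw_kg(k)$. By von Neumann's minimax theorem,
$$
d=\max_{g_1\in\mathcal G_1,\,g_2\in\mathcal G_2}\ \min_{1\le k<n}\{\bar\kappa k+g_1(k)+g_2(k)\}.\tag{A.2}
$$

Put $L=\lfloor d/\bar\kappa\rfloor$. For each fixed $N$, the sequence $\bar\kappa(N-k)_+$ eventually belongs to $\mathcal G_1$. So $L\to\infty$.

Next, let $q_0=\min(q_1,q_2)$ and $N=\lceil\bar\kappa^{-1/(q_0+2)}\rceil$. Uniform weights on $(N,2N]$ give $d=O(\bar\kappa N)$. Hence $\bar\kappa L^2\to0$, and so $L=o(n^{1/2})$. Maximizers $g_1,g_2$ in (A.2) satisfy
$$
g_1(k)+g_2(k)\ge\bar\kappa(L-k)>0\qquad(1\le k<L).\tag{A.3}
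$$

**Step 3: Two step processes.** Fix $\delta\in(0,1)$. Take independent block processes $B^{(j)}$ with length $L$ and $p_j=(1-\delta)\mathcal J_j/(2n)$. Put $W^{(j)}=\mathcal S_j(B^{(j)}-EB^{(j)})$. Since $p_jL\to0$, Lemma B.3 shows that their autocovariances satisfy
$$
0\le\sigma_j(k)\le\kappa_j(L-|k|)_+,\qquad e_j:=\sigma_j(0)\sim(1-\delta)\kappa_jL.
$$
By Chebyshev's inequality, $W^{(j)}$ has more than $\mathcal J_j$ jumps with probability at most $2/(\delta^2\mathcal J_j)\to0$.

Let $\mu^{(j)}=m+W^{(j)}v_j$. Since $e_jL\to0$, Lemma B.4 applies. The event $F_j$ that $\mu^{(j)}$ lies in the trend class of $\mathcal M_j$ thus has probability tending to one, and
$$
\|\theta_{12}(\mu^{(1)})-\theta_{12}(\mu^{(2)})-(e_1+e_2)\|\le Cn^{-1/2}.\tag{A.4}
$$

**Step 4: Sharing the covariance between the noise classes.** For $0<|k|<L$, let $t_k=g_1(|k|)/\{g_1(|k|)+g_2(|k|)\}$. Let $V$ be a mean-zero stationary Gaussian process, independent of the $W^{(j)}$, with $\gamma^V_0=I_2$,
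$$
\gamma_k^V=-t_k\sigma_1(k)v_1^{\otimes2}-(1-t_k)\sigma_2(k)v_2^{\otimes2}\qquad(0<|k|<L),
$$
and $\gamma_k^V=0$ otherwise. We have $\sum_{k\ne0}|\gamma_k^V|_\infty\le\bar\kappa L^2\to0$. The corresponding spectral density is therefore positive definite for large $n$, so $V$ exists.

Let $H_k=\sigma_1(k)v_1^{\otimes2}-\sigma_2(k)v_2^{\otimes2}$. At lags $0<|k|<L$, the processes
$$
Z^{(1)}=V+W^{(2)}v_2,\qquad Z^{(2)}=V+W^{(1)}v_1
$$
have autocovariances $-t_kH_k$ and $(1-t_k)H_k$, respectively. By (A.3), their entries are bounded by $g_1(|k|)$ and $g_2(|k|)$. Both autocovariances vanish for $|k|\ge L$. With Lemma B.4, this shows that $Z^{(j)}\in\mathcal N(q_j,U_j)$.

**Step 5: One data set with two readings.** We have the identity
$$
X=\mu^{(1)}+Z^{(1)}=\mu^{(2)}+Z^{(2)},
$$
and $Z^{(j)}$ is independent of $\mu^{(j)}$. Conditioning on $W^{(j)}$ gives $R_j(T)\ge E\{\mathbb 1_{F_j}|T-\theta_{12}(\mu^{(j)})|\}$. By the triangle inequality and (A.4), uniformly in $T$,
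$$
R_1(T)+R_2(T)\ge\operatorname{pr}(F_1\cap F_2)(e_1+e_2)-Cn^{-1/2}=\{1-\delta-o(1)\}d.
$$
Letting $\delta\downarrow0$ proves (ii).

**Step 6: One model.** By definition, $U=2\kappa L_*^{q+2}/\{(q+1)(q+2)\}$. Also $L_*\to\infty$ and $L_*=o(n)$. For the weights in (iii), Riemann sums give
$$
Q(w)\sim\frac{q+1}{q+2}\kappa L_*+\frac{(q+1)U}{2L_*^{q+1}}=\kappa L_*.
$$
Conversely, let $g(k)=\kappa\{(1-\delta)L_*-k\}_+$. Then $2\sum_kk^qg(k)\to(1-\delta)^{q+2}U<U$. For large $n$, every $w$ therefore satisfies
$$
Q(w)\ge\sum_kw_k\{\kappa k+g(k)\}\ge(1-\delta)\kappa L_*.
$$
Thus $\min_wQ(w)\sim\kappa L_*$. The condition on $\mathcal J$ is equivalent to $\kappa L_*\gg n^{-1/2}$. Apply (i) and (ii) with $\mathcal M_1=\mathcal M_2$. ∎

### A.6 Proof of Theorem 3

**Step 1: Reduction.** We show below that root-$n$ consistency at both $(\alpha,\nu,q)$ and $(\alpha',\nu',q')$ implies
$$
\frac1{2+2q'}\le1-\frac{\nu+1/4}\alpha.\tag{A.5}
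$$
Given this, let $\beta$ be the supremum of $1/(2+2q')$ over the triples at which $T_n$ is root-$n$ consistent, or $1/2$ if there are none. At each such triple, $a(\lceil n^\beta\rceil)+b(\lceil n^\beta\rceil)=O(n^{-1/2})$. By Isserlis' formula, a fixed Gaussian noise with $u_q<\infty$ satisfies Assumption 2 for some $\Lambda$ and $U$. Proposition 1 then proves the theorem.

Suppose that (A.5) fails. Choose $\tau>0$ strictly between its two sides, and put $L_n=\lceil n^\tau\rceil$. Let $a$ be the roughness of $\mathcal T_n=\mathcal T(\alpha,30n^\nu,1,0)$. For small $\delta>0$, the sequence $e_n=n^{\delta-1/2}$ satisfies
$$
e_n\log n=o[\min\{1,a(L_n)\}],\qquad e_nL_n^{1+q'}\to0.
$$

**Step 2: A Gaussian process that must be read as trend.** Let $W^{(n)}$ be mutually independent Gaussian moving averages with variance $e_n$ and coefficients proportional to $(L_n-|j|)_+$. Their increments have variance at most $3e_n/L_n^2$.

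Apply the Gaussian tail bound to the values and the increments. With probability tending to one, for all $1\le i,j\le n$,
$$
|W_i^{(n)}-W_j^{(n)}|\le4(e_n\log n)^{1/2}\min(1,|i-j|/L_n)\le15n^\nu(|i-j|/n)^\alpha.
$$
The autocovariances of $W^{(n)}$ are bounded by $e_n$ and vanish from lag $2L_n$. Expansion (B.1) below and Isserlis' formula therefore give
$$
\theta(m+W^{(n)}v_1)=2I_2+e_nv_1^{\otimes2}+O_p(n^{-1/2}).
$$
So, with probability tending to one, $m+W^{(n)}v_1$ lies in $\mathcal T_n$ and has correlation at least $e_n/4$.

Let $V$ be any fixed Gaussian noise of finite range, independent of $W^{(n)}$. Root-$n$ consistency along every sequence of trends implies that $\sup_{\mu\in\mathcal T_n}\operatorname{pr}\{|T_n-\rho|\ge e_n/8\}\to0$ under $V$. Conditioning on $W^{(n)}$ gives
$$
\operatorname{pr}\{T_n(m+W^{(n)}v_1+V)>e_n/8\}\to1.\tag{A.6}
$$

**Step 3: Assembling one fixed noise.** Let $V^{(0)}$ be independent standard Gaussian white noise, and let $n_0=1$. Define $V^{(j)}=V^{(j-1)}+W^{(n_j)}v_1$, choosing $n_j>n_{j-1}$ so large that:

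- $\operatorname{pr}\{T_{n_j}(m+V^{(j)})>e_{n_j}/8\}\ge3/4$;
- $e_{n_j}L_{n_j}^{1+q'}\le2^{-j}$;
- the laws of the first $n_{j-1}$ observations of $V^{(j)}$ and $V^{(j-1)}$ are within $2^{-j-1}$ in total variation.

The first requirement is possible by (A.6). The third is possible because $e_n\to0$ and the covariance matrix being perturbed is non-singular and of fixed dimension.

The mean-square limit $Z$ of $V^{(j)}$ is stationary and Gaussian. It has $u_{q'}<\infty$ by the second requirement. By the third, the laws of the first $n_j$ observations of $Z$ and $V^{(j)}$ are within $1/4$ in total variation. Hence
$$
\operatorname{pr}\{T_{n_j}(m+Z)>e_{n_j}/8\}\ge1/2\quad\text{for all }j\ge1.
$$
Since $\rho(m)=0$ and $e_n\gg n^{-1/2}$, this contradicts root-$n$ consistency at $(\alpha',\nu',q')$. ∎

### A.7 Proof of Proposition 3

Enumerate the positive rational quadruples $(\alpha_j,\mathcal C_j,q_j,U_j)$ with $\alpha_j\le1$, $\mathcal C_j\ge30$ and $1/(2+2q_j)<1-1/(4\alpha_j)$. Call $j$ *true* if $\mu(\cdot)$ is $\alpha_j$-Hölder with constant $\mathcal C_j$ and $u_{q_j}\le U_j$. A least true index $j_0$ exists.

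Let $k_n=\lceil\log n\rceil$. Let $\hat\mu(t)$ average the $X_i$ with $|i/n-t|\le n^{-1/2}$, and let $\tilde\gamma_k=\hat\gamma_k-\hat\theta_{\lceil\sqrt n\rceil}$. Since $\alpha>1/4$, the mean absolute error of $\hat\mu(t)$ is $O(n^{-1/8})$, uniformly in $t$. By Lemma B.1 and Proposition 1, that of $\tilde\gamma_k$ is $O(n^{-1/4})$, uniformly in $|k|\le k_n$.

Reject $j$ if either of the following exceeds $1/k_n$:
$$
\max_{t,t'\in\{0,1/k_n,\ldots,1\}}\{|\hat\mu(t)-\hat\mu(t')|_\infty-\mathcal C_j|t-t'|^{\alpha_j}\},\qquad
\max_{r,s}\sum_{|k|\le k_n}|k|^{q_j}|(\tilde\gamma_k)_{rs}|-U_j.
$$
For fixed $j$, the estimation errors in both statistics are $o_p(1/k_n)$. So a true index is retained with probability tending to one. A false index violates a constraint by a fixed margin, either on all fine enough grids or in a finite partial sum. It is therefore rejected with probability tending to one.

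Let $\hat\jmath$ be the first retained index up to $n$, or $1$ if there is none. Then $\operatorname{pr}(\hat\jmath=j_0)\to1$. Take $\hat\ell=\lceil n^{1/(2+2q_{\hat\jmath})}\rceil$, and apply Proposition 1 at the index $j_0$ with $\Lambda$ large enough. ∎

## Appendix B Auxiliary Results

**Lemma B.1.** Suppose Assumptions 1 and 2 hold, and let $0\le k<n$. Define
$$
A_k=\frac1n\sum_{i>k}\mu_i^\circ(\mu_{i-k}^\circ)^{\mathsf T},\qquad G_k=\frac1{2n}\sum_{i>k}(\mu_i-\mu_{i-k})^{\otimes2}.
$$
Then
$$
\|\hat\gamma_k-A_k-(1-k/n)\gamma_k\|\le Cn^{-1/2},\qquad |(A_k+A_k^{\mathsf T})/2-\theta+G_k|_\infty\le\Lambda^2k/n,
$$
$$
|G_k|_\infty\le\tfrac12\big[\mathcal C(k/n)^\alpha+\mathcal S\{\min(1,\mathcal Jk/n)\}^{1/2}\big]^2\le a(k).
$$

*Proof.* Expand $\hat\gamma_k$ using $Y_i=\mu_i^\circ+Z_i-\bar Z_n$. Assumption 2(ii) handles the term $n^{-1}\sum_iZ_iZ_{i-k}^{\mathsf T}$. The terms linear in $Z$ are averages with bounded coefficients, so Assumption 2(i) handles them.

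Each remaining term is bounded by a product of two factors $|n^{-1}\sum_{i\in I}Z_{i,r}|$, where $I\subseteq\{1,\ldots,n\}$ is an interval. Grouping the square of such a factor by lag gives
$$
\Big\|\Big(\frac1n\sum_{i\in I}Z_{i,r}\Big)^2\Big\|\le\frac\Lambda n+\frac{2n(\Lambda n)^{1/2}}{n^2}.
$$
The Cauchy–Schwarz inequality proves the first claim.

The second follows from $xy^{\mathsf T}+yx^{\mathsf T}=x^{\otimes2}+y^{\otimes2}-(x-y)^{\otimes2}$. For the third, at most $\min(n,\mathcal Jk)$ of the differences $\mathfrak s_i-\mathfrak s_{i-k}$ are non-zero. Minkowski's inequality bounds the diagonal entries of $G_k$, and $G_k$ is positive semi-definite. ∎

**Lemma B.2.** If $\theta$ is positive semi-definite with $\theta_{11},\theta_{22}\ge\tau>0$, then $|\varrho(\vartheta)-\varrho(\theta)|\le4|\vartheta-\theta|_\infty/\tau$ for every symmetric $\vartheta$.

*Proof.* Rescale the coordinates so that $\theta_{11}=\theta_{22}=1$. The entries of $\vartheta-\theta$ are then at most $\delta$ in absolute value, where $\delta$ is the original value of $|\vartheta-\theta|_\infty/\tau$. The claim is trivial if $\delta\ge1/2$. Otherwise $(\vartheta_{11}\vartheta_{22})^{1/2}\in[1-\delta,1+\delta]$, and the error is at most $2\delta/(1-\delta)\le4\delta$. ∎

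**Lemma B.3.** Let $\eta_i$ be independent Bernoulli$(p)$ variables. The *block process* of length $L$ is $B_i=\max(\eta_{i-L+1},\ldots,\eta_i)$. It satisfies
$$
(1-p)^{2L}p(L-|k|)_+\le\operatorname{Cov}(B_0,B_k)\le p(L-|k|)_+,
$$
and $(1-p)^{2L}\ge1/4$ if $pL\le1/2$. The number of jumps of $B_1,\ldots,B_n$ is bounded by a variable with mean at most $2np$ and variance at most $4np$.

*Proof.* The covariance vanishes for $|k|\ge L$. For $0\le k<L$, it equals
$$
(1-p)^{L+k}-(1-p)^{2L}=p\sum_{j=L+k}^{2L-1}(1-p)^j.
$$
Also $(1-p)^L\ge1-pL$. The number of jumps is at most $\sum_{i=2}^n(\eta_i+\eta_{i-L})$. ∎

**Lemma B.4.** Let $W_i$ be a fixed function of $(\eta_{i-L+1},\ldots,\eta_i)$ with mean zero, $|W_i|\le1$, and variance $e\le1/L$. Let $V$ be an independent mean-zero stationary Gaussian process with $\sum_k|\gamma_k^V|_\infty\le2$. For $v\in\{v_1,v_2\}$, the process $V+Wv$ satisfies Assumption 2(i)–(ii), and
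$$
\|\theta(m+Wv)-2I_2-ev^{\otimes2}\|\le Cn^{-1/2}.
$$

*Proof.* The sum in (i) is at most $2+2Le\le4$. For (ii), expand the product into four sums. The $VV$ sum has variance at most $8N$, by Isserlis' formula. Each mixed sum has variance at most $2N$.

In the $WW$ sum, each term has variance at most $e$. The terms with indices $i$ and $j$ are independent unless one of $|i-j|$, $|i-j-k|$ and $|i-j+k|$ is less than $L$. This sum therefore has variance at most $6LeN\le6N$. Since $(\sqrt8+2\sqrt2+\sqrt6)^2<100$, part (ii) follows.

Finally,
$$
\theta(m+Wv)=2I_2+\frac1n\sum_iW_i(m_iv^{\mathsf T}+vm_i^{\mathsf T})+\Big(\frac1n\sum_iW_i^2-\bar W_n^2\Big)v^{\otimes2}.\tag{B.1}
$$
The linear term and $n^{-1}\sum_iW_i^2$ have variance $O(Le/n)$, and $E(\bar W_n^4)\le E(\bar W_n^2)\le2Le/n$. ∎

## References

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* 33, 2311–2343.

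Chan, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework. *Ann. Statist.* 50, 1376–1400.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* 1, 862–871.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22, 106–117.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Hao, N., Niu, Y. S. and Xiao, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

Hart, J. D. (1991). Kernel regression estimation with time series errors. *J. R. Statist. Soc. B* 53, 173–187.

Krivobokova, T., Serra, P., Rosales, F. and Klockmann, K. (2022). Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

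Opsomer, J., Wang, Y. and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statist. Sci.* 16, 134–153.

Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. *Scand. J. Statist.* 44, 346–368.

To, H. K. and Chan, K. W. (2026). Trend correlation inference in time series via differencing. arXiv preprint, November 2026.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.
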